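\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Rate functions of eigenvalue counts]{Which rate functions occur for the eigenvalue counting function of matrices with independent entries?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
The number of GUE eigenvalues in an interval, with variance $\sigma_n^2$, satisfies a moderate deviation principle (MDP) with speed $a_n^2$ and rate function $x^2/2$ whenever $1\ll a_n\ll\sigma_n$. We determine how far this extends to Hermitian matrices with independent entries in terms of their width $w_n$, the largest rank of an off-diagonal corner, which is at most the bandwidth. For arbitrary laws of the entries, the MDP holds if $w_n\ll\sigma_n/a_n$, the central limit theorem holds if $w_n\ll\sigma_n$, and any rate function is convex if $w_n\ll a_n\sigma_n$. We show by examples that all three conditions are sharp. For widths of larger order than these thresholds one obtains, respectively, every convex good rate function vanishing at zero, every limit law of mean zero and variance one, and every unimodal good rate function vanishing at zero. The examples arise from a sufficiently large GUE matrix by setting a deterministic set of entries to zero and counting eigenvalues in a suitable half-line. They can also be realised by band matrices with a random diagonal.}
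\end{quote}

\section{Introduction}

D\"oring and Eichelsbacher \cite{DE} proved a moderate deviation principle (MDP) for the number of eigenvalues of a matrix from the Gaussian unitary ensemble (GUE) in an interval. Their only hypothesis on the interval is that the variance of this number diverges. For half-lines starting in the bulk they extended the MDP to Wigner matrices whose entries have stretched exponential tails and match the GUE to order four. We ask how much of this survives if one retains only the independence of the entries. We find three sharp thresholds, and between the first and the third we determine exactly which rate functions are possible.

For a Hermitian matrix $H$ and an interval $I\subset\R$, let $N_I(H)$ be the number of eigenvalues of $H$ in $I$, counted with multiplicity. Consider random Hermitian matrices $H_n$, intervals $I_n$ and positive numbers $a_n\to\infty$. The index $n$ only labels the sequence, and the size of $H_n$ is arbitrary. We put
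$$
N_n=N_{I_n}(H_n),\qquad \sigma_n^2=\V(N_n),\qquad Z_n=\frac{N_n-\E N_n}{a_n\sigma_n},
$$
where $\V$ is the variance and $\sigma_n>0$ is assumed. The notation $u_n\ll v_n$ means $u_n/v_n\to0$. A {\it rate function} will always be good, that is, a map $J:\R\to[0,\infty]$ with compact level sets. The sequence $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $J$ if
$$
\limsup_{n\to\infty}\frac{\log P(Z_n\in F)}{a_n^2}\le-\inf_FJ,\qquad
\liminf_{n\to\infty}\frac{\log P(Z_n\in O)}{a_n^2}\ge-\inf_OJ
$$
for all closed $F$ and open $O$. By Chebyshev's inequality this forces $J(0)=0$. We call $J$ {\it unimodal} if it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

In this notation, \cite[Theorem 1.1]{DE} says that for the GUE the MDP holds with $J(x)=x^2/2$ whenever
\begin{equation}\label{regime}
1\ll a_n\ll\sigma_n .
\end{equation}
Like the central limit theorem (CLT) of Costin--Lebowitz and Soshnikov \cite{CL,So}, it rests on the determinantal structure, which makes $N_n$ a sum of independent Bernoulli variables.

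Gaussian behaviour is known in many other models. For Wigner matrices, moment matching was removed from the CLT for bulk eigenvalues in \cite{BM,LS}. A Gaussian tail bound, valid up to any multiple of $\sqrt{\log n}$ standard deviations in dimension $n$, is proved in \cite[Theorem 1.8]{BLZ}. For $\beta$-ensembles see \cite{Ki,NV}. There are CLTs for the eigenvalue count of the Anderson model in dimension one \cite{Re} and, for mesoscopic intervals, under localization \cite{Gr}. There are also CLTs for smooth linear statistics of band matrices \cite{Sh} and for the rank of a sparse random graph \cite{GKSS}. Each of these results uses the particular distribution of the model. We know of no earlier criterion for arbitrary independent entries, and of no earlier description of the possible rate functions.

A Hermitian matrix $H$ has {\it independent entries} if the variables $H_{ij}$, $i\le j$, are independent. It has {\it width at most $w$}, where $w\geq 1$ is an integer, if almost surely
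$$
\operatorname{rank}\,(H_{ij})_{i\le k<j}\le w\qquad\text{for all }k .
$$
This holds if $H$ has bandwidth at most $w$, that is, $H_{ij}=0$ for $|i-j|>w$. Our first theorem needs no moments, no identical distribution and no condition on the position of the interval.

\begin{theorem}\label{positive}
Let $H_n$ have independent entries and width at most $w_n$, let $I_n$ be intervals, and let $a_n\to\infty$.
\begin{enumerate}
\item If $w_n\ll\sigma_n/a_n$, then $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $x^2/2$.
\item If $w_n\ll\sigma_n$, then $(N_n-\E N_n)/\sigma_n\to N(0,1)$ in distribution.
\item If $w_n\ll a_n\sigma_n$ and $(Z_n)_n$ satisfies an MDP with speed $a_n^2$, then its rate function is convex.
\end{enumerate}
\end{theorem}

For bounded width, part (1) covers the whole range \eqref{regime}. It contains \cite[Theorem 1.1]{DE}, because the GUE has a tridiagonal model with independent entries.

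Our examples are Wigner matrices with some entries deleted. Let $\zeta_{ij}$, $i<j$, be independent copies of a random variable $\zeta$ with values in $\K=\R$ or $\K=\C$. For a simple graph $\Gamma$ on $\{1,\dots,d\}$, let $M^\Gamma$ be the Hermitian matrix with $M^\Gamma_{ij}=\zeta_{ij}$ if $i<j$ are adjacent, and with zeros at all nonadjacent pairs and on the diagonal.

\medskip\noindent
{\bf Density condition $(D)$:} The variable $\zeta$ has a bounded Lebesgue density on $\K$, and $\E|\zeta|^2<\infty$.
\medskip

The off-diagonal entries of the GUE and of its real counterpart, the GOE, satisfy $(D)$. We can now state the main result.

\begin{theorem}\label{main}
Let $\zeta$ satisfy $(D)$, let $1\ll a_n\ll s_n$, and let $w_n$ be positive integers. In each case below there are, for all large $n$, bipartite graphs $\Gamma_n$ and numbers $y_n>0$ with the following properties. The matrix $H_n=M^{\Gamma_n}$ has width at most $w_n$, for $I_n=[y_n,\infty)$ one has $\sigma_n/s_n\to1$, and the stated assertion holds.
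\begin{enumerate}
\item Let $w_n\gg s_n/a_n$, and let $J$ be any convex rate function with $J(0)=0$. Then $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $J$.
\item Let $w_n\gg s_n$, and let $\mu$ be any law with mean $0$ and variance $1$. Then $(N_n-\E N_n)/\sigma_n\to\mu$ in distribution.
\item Let $w_n\gg a_ns_n$, and let $J$ be any unimodal rate function with $J(0)=0$. Then $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $J$.
\item Let $c>0$, and let $w_n\ge cs_n/a_n$, or $w_n\ge cs_n$, or $w_n\ge ca_ns_n$. Then, respectively, the MDP with rate function $x^2/2$ fails, or the CLT fails, or the MDP holds with a nonconvex rate function.
\end{enumerate}
The same is true with $I_n=[0,\infty)$ and $H_n=A_n+D_n$, where $A_n$ is a deterministic real symmetric matrix of bandwidth at most $w_n$, and $D_n$ is diagonal with independent entries, each taking at most two values.
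\end{theorem}

Thus, in the range \eqref{regime}, none of the three conditions in Theorem \ref{positive} can be weakened, whatever the growth of $a_n$ and $\sigma_n$. For $\sigma_n/a_n\ll w_n\ll a_n\sigma_n$, the rate functions that occur are exactly the convex ones vanishing at zero. For $\sigma_n/a_n\ll w_n\ll\sigma_n$ the CLT always holds, and yet each of these rate functions occurs.

\begin{remark}
We do not bound the size of the matrices in Theorem \ref{main}, and the graphs depend on $(a_n)_n$. The examples are not Wigner matrices, so they do not decide the optimal range of $a_n$ in \cite[Theorem 1.3]{DE}. We also leave open whether unimodality can be dropped in part (3).
\end{remark}

Several ideas in the proofs have precedents. Additivity up to a bounded error underlies the CLT for quasimorphisms along i.i.d.\ random walks \cite{BH}. Blocks of prescribed variance are a standard device for inhomogeneous chains, see \cite{DH}. The exchange argument in Lemma \ref{swap} is a one-dimensional relative of cluster swapping \cite{She}. The examples use the relation between sums of positive matrices and operations on subspaces \cite{AD}. They also use the fact that a chain with off-diagonal disorder performs a random walk on a logarithmic scale \cite{Dy,ER}.

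The rest of this section proves Theorem \ref{positive}. In Section 2 we construct matrices whose counting function records the position of a reflected random walk. Section 3 derives Theorem \ref{main}. Section 4 returns to the Gaussian ensembles and the semicircle law, and Section 5 treats covariance matrices.

Let $H$ be a $d\times d$ matrix with independent entries and width at most $w$. Fix an interval $I$ and put $N=N_I(H)$. The rows $\omega_k=(H_{kj})_{j\le k}$ are independent; let $\F_k=\sigma(\omega_1,\dots,\omega_k)$. For $j\le k$, let $N_{j,k}$ be the number of eigenvalues in $I$ of the principal submatrix with indices $j+1,\dots,k$. It depends only on $\omega_{j+1},\dots,\omega_k$. By interlacing, adding a row and column changes the count in an interval by at most one, and a Hermitian perturbation of rank $r$ changes it by at most $r$. Deleting two opposite corners therefore gives, almost surely,
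\begin{equation}\label{cut}
|N_{i,k}-N_{i,j}-N_{j,k}|\le2w\qquad(i\le j\le k).
\end{equation}

\begin{proposition}\label{laplace}
Let $\sigma^2=\V(N)$. There is an absolute constant $C$ such that for all real $\theta$ with $|\theta|w\le10^{-3}$,
$$
\Bigl|\log\E e^{\theta(N-\E N)}-\frac{\theta^2\sigma^2}2\Bigr|\le C\sqrt{|\theta|w}\,(1+\theta^2\sigma^2).
$$
\end{proposition}

\begin{proof}
Let $F_k=\E[N\mid\F_k]$. By \eqref{cut}, $|F_k-N_{0,k}-\E N_{k,d}|\le2w$. Two more applications of \eqref{cut} give
$$
|F_k-F_j-(N_{j,k}-\E N_{j,k})|\le8w\qquad(j\le k).
$$
In particular $|F_k-F_{k-1}|\le9w$. Put $v(j,k)=\|F_k-F_j\|_2$. Since $N_{j,k}$ is independent of $\F_j$, the triangle inequality yields
\begin{equation}\label{condvar}
\bigl|\E[(F_k-F_j)^2\mid\F_j]^{1/2}-v(j,k)\bigr|\le16w .
\end{equation}

Assume $\theta\ne0$, and set $L=\sqrt{w/|\theta|}$ and $\delta=\sqrt{|\theta|w}$. Then $w/L=|\theta|L=\delta\le1/25$. Divide $(0,d]$ into consecutive blocks $(j,k]$, ending a block at the first $k$ with $v(j,k)\ge L$, or at $d$ if there is none. Every block has $v(j,k)\le L+9w$. The numbers $v(j,k)^2$ add up to $\sigma^2$, so there are at most $1+\sigma^2/L^2$ blocks.

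Fix a block and let $D=F_k-F_j$. By \eqref{condvar}, $\E[(F_k-F_i)^2\mid\F_i]\le4L^2$ for all $j\le i\le k$. Hence, starting from any stopping time in $[j,k]$, the martingale moves by more than $4L$ by time $k$ with conditional probability at most $1/4$, by Doob's inequality. When it first does so, it has moved by at most $4L+9w\le5L$. Iteration gives
$$
P(|D|>5lL\mid\F_j)\le4^{-l}\qquad(l=1,2,\dots),
$$
and so $\E[|D|^3e^{|\theta D|}\mid\F_j]=O(L^3)$. Taylor's formula and \eqref{condvar} now show that
\begin{align*}
\E[e^{\theta D}\mid\F_j]&=1+\tfrac12\theta^2v(j,k)^2+O(\theta^2Lw)+O(|\theta|^3L^3)\\
&=\exp\bigl(\tfrac12\theta^2v(j,k)^2+O(\delta^3)\bigr),
\end{align*}
with absolute constants. Conditioning block by block, the total error in the exponent is $O(\delta^3(1+\sigma^2/L^2))=O(\delta^3+\delta\theta^2\sigma^2)$.
\end{proof}

The next lemma says that the law of $N$ is log-concave on scales larger than $w$.

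\begin{lemma}\label{swap}
For real $u>v$ and $0\le\rho\le(u-v)/4$,
$$
P(|N-u|\le\rho)\,P(|N-v|\le\rho)\le P\Bigl(\Bigl|N-\frac{u+v}2\Bigr|\le\rho+6w\Bigr)^2 .
$$
\end{lemma}

\begin{proof}
Let $\omega'$ be an independent copy of $\omega$. Put $h=(u-v)/2$ and $\Delta_k=N_{0,k}(\omega)-N_{0,k}(\omega')$. Then $\Delta_0=0$ and $|\Delta_k-\Delta_{k-1}|\le2$. Let $\tau$ be the first $k$ with $\Delta_k\ge h$, or $d$ if there is none, and define
$$
\tilde\omega=(\omega_{\le\tau},\omega'_{>\tau}),\qquad\tilde\omega'=(\omega'_{\le\tau},\omega_{>\tau}).
$$
As $\tau$ is a stopping time for the independent, exchangeable pairs $(\omega_k,\omega_k')$, the pair $(\tilde\omega,\tilde\omega')$ has the law of $(\omega,\omega')$.

Suppose that $|N(\omega)-u|\le\rho$ and $|N(\omega')-v|\le\rho$. Then $\Delta_d\ge h$, so $h\le\Delta_\tau\le h+2$. By \eqref{cut},
$$
|N(\tilde\omega)-N(\omega')-\Delta_\tau|\le4w,\qquad|N(\tilde\omega')-N(\omega)+\Delta_\tau|\le4w .
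$$
Thus $N(\tilde\omega)$ and $N(\tilde\omega')$ are both within $\rho+4w+2\le\rho+6w$ of $(u+v)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
For (1), Proposition \ref{laplace} with $\theta=ta_n/\sigma_n$ gives $a_n^{-2}\log\E e^{ta_n^2Z_n}\to t^2/2$ for every real $t$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} yields the MDP. For (2), the choice $\theta=t/\sigma_n$ gives convergence of the moment generating functions.

For (3), let $x>x'$. Apply Lemma \ref{swap} with $u=\E N_n+xa_n\sigma_n$, $v=\E N_n+x'a_n\sigma_n$ and $\rho=\varepsilon a_n\sigma_n$, for small $\varepsilon>0$. Eventually $6w_n\le\rho$, so the two bounds of the MDP give
$$
J(x)+J(x')\ge2\inf\{J(z):|z-(x+x')/2|\le2\varepsilon\}.
$$
Let $\varepsilon\to0$. Being lower semicontinuous, $J$ is midpoint convex, and hence convex.
\end{proof}

\section{Counting functions with prescribed laws}

Let $m\ge1$ be an integer. An {\it $m$-staircase} is a random variable $g(K)$ of the following form. The probability $P(K=k)$ is proportional to $\rho^k$ on $\{0,\dots,m\}$, for some $\rho>0$, and $g:\{0,\dots,m\}\to\Z$ has increments in $\{0,1\}$.

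\begin{proposition}\label{realise}
Let $S$ be a finite sum of independent $m$-staircases, and let $\varepsilon>0$. There are a random matrix $H$, an interval $I$ and an integer $c$ such that the laws of $N_I(H)-c$ and $S$ differ by at most $\varepsilon$ in total variation, in mean and in variance. One can choose either of the following forms.
\begin{enumerate}
\item[(a)] $I=[0,\infty)$ and $H=A+D$ as in Theorem \ref{main}, with bandwidth at most $2m-1$.
\item[(b)] $I=[y,\infty)$ with $y>0$, and $H=M^\Gamma$ with $\Gamma$ bipartite and width at most $m+2$. Here $\zeta$ is any given variable satisfying $(D)$.
\end{enumerate}
\end{proposition}

If the width is unrestricted, there is no constraint on the law at all.

\begin{corollary}
Let $\zeta$ satisfy $(D)$. The laws of $N_{[y,\infty)}(M^\Gamma)-c$, with $\Gamma$ bipartite, $y>0$ and $c\in\Z$, are dense in total variation among all probability laws on $\Z$.
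\end{corollary}

\begin{proof}
By truncation and translation, consider a law $\mu$ on $\{0,\dots,q\}$. Let $K$ be uniform on $\{0,\dots,m\}$. Let $g$ take each value $j\in\{0,\dots,q\}$ in turn, at $m\mu(j)+O_q(1)$ consecutive points and at least once. The law of $g(K)$ tends to $\mu$ as $m\to\infty$.
\end{proof}

We prepare the proof of Proposition \ref{realise} with two lemmas of linear algebra. Let $X$ run through a sequence of positive definite matrices on $\K^m$, and let $V$ be a subspace. We write $X\to V$ if $\dim V$ eigenvalues tend to $0$, the others tend to $\infty$, and the spectral subspace of the former converges to $V$. Let $e$ be the last standard basis vector.

\begin{lemma}\label{rules}
Let $X\to V$, and let $G$ be a fixed invertible matrix. Then $X^{-1}\to V^\perp$ and $G^*XG\to G^{-1}V$. If $0\le\xi\to0$, then $X+\xi ee^*\to V$. If $\xi\to\infty$, and $V=\{0\}$ or $V\not\subset e^\perp$, then $X+\xi ee^*\to V\cap e^\perp$.
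\end{lemma}

\begin{proof}
The rule for the inverse is immediate. For the others, note that $X\to V$ is equivalent to the following two conditions:
\begin{enumerate}
\item[(i)] $u^*Xu\to\infty$ for every sequence of vectors $u$ converging to a point outside $V$;
\item[(ii)] every point of $V$ is the limit of vectors $u$ with $u^*Xu\to0$.
\end{enumerate}
Their necessity follows from the spectral decomposition. Conversely, (ii) applied to a basis of $V$ shows by the min-max principle that at least $\dim V$ eigenvalues tend to $0$. By (i), unit eigenvectors whose eigenvalues are bounded along a subsequence can accumulate only in $V$. Together these facts give $X\to V$.

The rules for $G^*XG$ and for $\xi\to0$ follow directly from (i) and (ii). For $\xi\to\infty$, condition (i) is clear, and so is (ii) if $V=\{0\}$. Otherwise choose $v_0\in V$ with $e^*v_0\ne0$. Given $u_0\in V\cap e^\perp$, take $u\to u_0$ and $v\to v_0$ as in (ii). The vectors $u-(e^*u/e^*v)v$ are orthogonal to $e$ and converge to $u_0$, and the quadratic form tends to $0$ on them.
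\end{proof}

Fix $g$ as in the definition of a staircase, with $g(0)=0$. Put $\tau_j=1$ if $g(j)=g(j-1)+1$ and $\tau_j=-1$ otherwise. For positive numbers $\gamma_1,\dots,\gamma_m$ and $\delta$, let
$$
R=\operatorname{diag}(\tau_j\gamma_j\delta^j)_{1\le j\le m}.
$$
Let $T\geq2$ be even, let $G_1,\dots,G_T$ be invertible $m\times m$ matrices, and let $\eta>0$ and $\xi_1,\dots,\xi_T\ge0$. Define a Hermitian block tridiagonal matrix $B$, with blocks indexed by $0,\dots,T$, by $B_{0,0}=-\eta\,\mathrm{Id}$ and
$$
B_{t-1,t}=G_t,\qquad B_{t,t}=(-1)^{t+1}\xi_t\,ee^*+1_{\{t=T\}}R\qquad(1\le t\le T).
$$
The matrices
\begin{equation}\label{riccati}
X_0=\eta\,\mathrm{Id},\qquad X_t=\xi_t\,ee^*+G_t^*X_{t-1}^{-1}G_t
\end{equation}
are positive definite. Block Gaussian elimination in $B$ has the pivots $(-1)^{t+1}X_t$ for $t<T$, and the last pivot $R-X_T$. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
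N_{[0,\infty)}(B)-mT/2=N_{[0,\infty)}(R-X_T)\in\{0,\dots,m\}.
\end{equation}
For $b\in\{0,1\}^T$ define
\begin{equation}\label{walk}
k_0=m,\qquad k_t=(m-k_{t-1}-b_t)_+ .
\end{equation}

\begin{lemma}\label{block}
For Lebesgue almost every $(G_1,\dots,G_T)$, all $\gamma_1,\dots,\gamma_m>0$, and all $\delta$ sufficiently small depending on these, the following holds for every $b\in\{0,1\}^T$. If $\eta\to0$, $\xi_t\to0$ when $b_t=0$, and $\xi_t\to\infty$ when $b_t=1$, then eventually
$$
N_{[0,\infty)}(B)=mT/2+g(k_T).
$$
\end{lemma}

\begin{proof}
Fix $b$. Put $V_0=\K^m$ and $W_t=G_t^{-1}V_{t-1}^\perp$. Let $V_t=W_t$ if $b_t=0$, and $V_t=W_t\cap e^\perp$ if $b_t=1$. Say that a subspace of dimension $k$ is in general position if it projects isomorphically onto any $k$ of the coordinates. Given $G_1,\dots,G_{t-1}$, the space $W_t$ is in general position unless $G_t$ lies in the zero set of a nonzero polynomial. We may therefore assume that all $W_t$ are in general position.

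Then $W_t=\{0\}$ or $W_t\not\subset e^\perp$, so $\dim V_t=k_t$. Lemma \ref{rules} and \eqref{riccati} give $X_t\to V_t$ by induction. Moreover, $V_T$ projects isomorphically onto the first $k=k_T$ coordinates. If $b_T=1$ and $k>0$, this follows from the general position of $W_T$ with respect to the coordinates $1,\dots,k,m$.

Parametrise $V_T$ by writing its first $k$ coordinates as $\delta^{-j/2}u_j$. The restriction of the form $R$ to $V_T$ becomes
$$
\sum_{j\le k}\tau_j\gamma_j|u_j|^2+O(\delta|u|^2).
$$
For small $\delta$ it is nondegenerate and has $g(k)$ positive squares. Fix $\delta$ so small that this holds for each of the finitely many $b$.

Now decompose $R-X_T$ according to the spectral subspaces of $X_T$ for small and large eigenvalues. The block on the latter is eventually negative definite, and its inverse tends to $0$. The off-diagonal blocks are bounded by $\|R\|$. Hence the Schur complement converges to the restriction of $R$ to $V_T$, and \eqref{inertia} proves the claim.
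\end{proof}

\begin{proof}[Proof of Proposition \ref{realise}]
{\it Step 1: the random walk and part (a).}
Consider one staircase $g(K)$ with parameter $\rho$. We may assume $g(0)=0$. Let the $b_t$ be independent Bernoulli variables with parameter $p$ for odd $t$ and $p'$ for even $t$, where $0<p,p'<1$. For even $t$, \eqref{walk} reads
$$
k_{t+2}=\bigl(\min(m,k_t+b_{t+1})-b_{t+2}\bigr)_+ .
$$
This is an irreducible, aperiodic birth and death chain on $\{0,\dots,m\}$. From $k<m$ it moves up with probability $p(1-p')$. It moves down with probability $(1-p)p'$ from $0<k<m$, and with probability $p'$ from $m$. By detailed balance, its stationary law tends to the law of $K$ as $p=\rho p'\to0$. We can thus fix $p$, $p'$ and $T$ so that the law of $g(k_T)$ is as close as we wish to that of $g(K)$.

Fix real matrices $G_t$ and a number $\delta$ as in Lemma \ref{block}, with all $\gamma_j=1$. Put $\eta=1/\nu$ and $\xi_t=\nu b_t$ for a large number $\nu$. Then $N_{[0,\infty)}(B)=mT/2+g(k_T)$ for all $b$, and $B$ has the form required in (a). For a sum of staircases, take a direct sum of independent matrices of this kind. All laws involved live on a fixed finite set, so closeness in total variation implies closeness of means and variances. This proves (a).

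{\it Step 2: replacing the Bernoulli variables by paths.}
We next approximate $S$, up to an integer shift, by $N_{[0,\infty)}(M^{\Gamma_0}-C)$, where $C\ge0$ is a deterministic diagonal matrix.

Start with $T+1$ layers of $m$ vertices, and join consecutive layers completely. This produces blocks $G_t$ with a joint density. Attach to a vertex $v$ a path $v=u_0,u_1,\dots,u_L$, with matrix entries $\zeta_1,\dots,\zeta_L$ on its edges. Put the diagonal entry $-c<0$ at $u_L$. Eliminating $u_L,\dots,u_1$ in this order gives the pivots $d_L,\dots,d_1$ and adds $d_0$ to the diagonal entry at $v$, where
$$
d_L=-c,\qquad d_{j-1}=-|\zeta_j|^2/d_j .
$$
The pivots alternate in sign, so they contribute a deterministic number of positive eigenvalues. The sign of $d_0$ is $(-1)^{L+1}$, and
\begin{equation}\label{logwalk}
\log|d_0|=\sum_{j=1}^L(-1)^{j-1}\log|\zeta_j|^2+(-1)^L\log c .
\end{equation}

In this way we obtain all diagonal blocks of $B$. The entries $-\eta$, and the negative entries of $R$ with $\gamma_j=1$, are put directly into $-C$. A positive entry of $R$ comes from a path with $L=1$ and $c=\delta^{-j}$, so that $\gamma_j$ is a copy of $|\zeta|^2$. The entry $(-1)^{t+1}\xi_t$ comes from a path of length $L=2\nu+t$ at the last vertex of layer $t$, where $\nu$ is a large integer.

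By $(D)$, the variable $\log|\zeta|$ has finite, positive variance. The classical CLT applied to \eqref{logwalk} lets us choose $c=c(t,\nu)$ so that $\nu^{-1/2}\log\xi_t$ converges in distribution, as $\nu\to\infty$, to a nondegenerate normal variable which is positive with probability $P(b_t=1)$. Hence $\xi_t$ converges in distribution on $[0,\infty]$ to the variable equal to $\infty$ if $b_t=1$ and to $0$ if $b_t=0$. The $\xi_t$ are independent of each other and of $(G,\gamma)$. By Skorokhod's representation we may take the convergence to be almost sure.

First choose $\delta$ so that the conclusion of Lemma \ref{block} holds with probability close to one. Then put $\eta=1/\nu$ and take $\nu$ large. The law of $N_{[0,\infty)}(B)-mT/2$ is then as close as we wish to that of $g(k_T)$, and by \eqref{inertia} it is supported in $\{0,\dots,m\}$. A disjoint union over the summands of $S$ gives $\Gamma_0$ and $C$, with approximation in total variation, mean and variance.

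The matrix $M^{\Gamma_0}-C$ is almost surely invertible. Indeed, given all other entries, $\det(R-X_T)$ is a polynomial in the real coordinates of $G_T$. It does not vanish when $G_T$ is a large multiple of the identity.

{\it Step 3: replacing the diagonal by stars.}
Keep $\Gamma_0$ and $C$ fixed. A star at $v$ consists of a new centre, joined to $v$ with entry $\zeta_0$ and to three new leaves with entries $\zeta_1,\zeta_2,\zeta_3$. Put $Q=|\zeta_1|^2+|\zeta_2|^2+|\zeta_3|^2$. By $(D)$, $P(Q\le t)=O(t^{3/2})$, and therefore $\kappa=\E[|\zeta_0|^2/Q]\in(0,\infty)$.

For small $y>0$, form $\Gamma$ by attaching $\lfloor C_{vv}/(\kappa y)\rfloor$ stars to each vertex $v$ of $\Gamma_0$. Let $q=O(1/y)$ be their total number. In $M^\Gamma-y$, eliminate the leaves, with pivots $-y$, and then the centres, with pivots $(Q-y^2)/y$. This gives, almost surely,
\begin{equation}\label{stars}
N_{[y,\infty)}(M^\Gamma)=q-\#\{\text{stars with }Q<y^2\}+N_{[0,\infty)}(M^{\Gamma_0}-y-C_y),
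\end{equation}
where $C_y$ is diagonal and
$$
(C_y)_{vv}=y\sum_{\text{stars at }v}\frac{|\zeta_0|^2}{Q-y^2}.
$$
Let $y\to0$. The number of stars with $Q<y^2$ is binomial with mean $O(y^2)$, so it tends to $0$ in $L^2$. With probability $1-O(y^{1/2})$ every star has $Q>y$, and then $Q-y^2=Q(1+O(y))$. The law of large numbers gives $C_y\to C$ in probability. Since $M^{\Gamma_0}-C$ is invertible, the last term of \eqref{stars} converges in probability to $N_{[0,\infty)}(M^{\Gamma_0}-C)$. It is bounded by the size of $\Gamma_0$. Thus
$$
N_{[y,\infty)}(M^\Gamma)-q\longrightarrow N_{[0,\infty)}(M^{\Gamma_0}-C)\qquad\text{in }L^2 .
$$
These variables are integer valued, so the convergence also holds in total variation.

{\it Step 4: the width.}
Each component of $\Gamma$ consists of layers with trees attached, so $\Gamma$ is bipartite. List the components one after another. Within a component, list the layers in order, and let each layer vertex be followed at once by the trees attached to it, in depth-first order.

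Cut this list at any point. All crossing edges between layers meet one single layer, namely that of the last layer vertex $v$ before the cut. A crossing tree edge meets $v$, the last path vertex listed, or the last star centre listed. So the nonzero entries of the corner are covered by at most $m+2$ rows and columns, and its rank is at most $m+2$.
\end{proof}

\section{Non-universality of the moderate deviations}

This section proves Theorem \ref{main}. In all its cases $w_n\to\infty$. Put $m=m_n=\lfloor w_n/2\rfloor$, so that $m+2\le w_n$ and $2m-1\le w_n$ for large $n$. We often suppress the index $n$.

It is convenient to work with continuous variables. An {\it $m$-ramp} is a variable $h(U)$, where $h:[0,1]\to\R$ is monotone with Lipschitz constant at most $m$, and $U$ has density proportional to $e^{\lambda u}$ on $[0,1]$ for some $\lambda\in\R$.

\begin{lemma}\label{transfer}
Let $1\ll a_n\ll s_n$. Let $Y_n$ be a sum of $q_n=O(a_n^2)$ independent $m_n$-ramps with $\V(Y_n)/s_n^2\to1$. There are $H_n$ and $I_n$, of either form in Theorem \ref{main}, such that $\sigma_n/s_n\to1$ and, under a suitable coupling,
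$$
P\bigl(|(N_n-\E N_n)-(Y_n-\E Y_n)|>2q_n+1\bigr)\le e^{-a_n^3}.
$$
In particular, if $(Y_n-\E Y_n)/(a_ns_n)$ satisfies an MDP with speed $a_n^2$, then $Z_n$ satisfies the same MDP.
\end{lemma}

\begin{proof}
In a ramp we may take $h$ nondecreasing, after replacing $U$ by $1-U$ if necessary. Put $K=\lfloor(m+1)U\rfloor$ and $g(k)=\lfloor h(k/(m+1))\rfloor$. Then $g(K)$ is an $m$-staircase and $0\le h(U)-g(K)\le2$. Let $S_n$ be the sum of these staircases. We have $0\le Y_n-S_n\le2q_n$ and, by independence, $\V(Y_n-S_n)\le q_n\ll s_n^2$. Apply Proposition \ref{realise} to $S_n$ with $\varepsilon=e^{-a_n^3}$, and use a maximal coupling.

Since $q_n\ll a_ns_n$, the last assertion follows from exponential equivalence \cite[Theorem 4.2.13]{DZ}. The factor $s_n/\sigma_n\to1$ has no effect, because the rate function has compact level sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
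{\it Part (2).} The quantile function of $\mu$ is the limit in $L^2[0,1]$ of nondecreasing Lipschitz functions $h_j$, obtained by truncation and smoothing. Let $j=j_n\to\infty$ so slowly that $s\operatorname{Lip}(h_j)\le m$. This is possible since $m\gg s$. For $U$ uniform, $Y_n=sh_j(U)$ is an $m$-ramp. Lemma \ref{transfer} with $q_n=1$ gives the claim.

{\it A summand that supplies the variance.} Put $r_0=\lceil12s^2/m^2\rceil$. Let $Y^0$ be the sum of $r_0$ independent, centred, uniform variables on intervals of length $s\sqrt{12/r_0}\le m$. These are $m$-ramps, and
\begin{equation}\label{carrier}
\V(Y^0)=s^2,\qquad|Y^0|\le s\sqrt{3r_0}.
\end{equation}
If $m\gg s/a$, then $r_0\ll a^2$, and $Y^0/(as)\to0$ uniformly. So $Y^0$ does not affect the MDP.

{\it Parts (1) and (3).} We add to $Y^0$ a variable of negligible variance with rate function $J$. In both parts $J$ is unimodal. Choose integers $r\ge1$ with
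$$
as/m\ll r\ll a^2 .
$$
In part (1) this is possible since $m\gg s/a$. In part (3) we take $r=1$. Define
$$
\lambda=a^2/r,\qquad\ell=as/r,\qquad L=\min\bigl(\sqrt\lambda,\sqrt{m/\ell}\bigr).
$$
Then $\lambda\to\infty$ and $L\to\infty$. For $x,t\ge0$ put
$$
J_\pm(x)=J(\pm x)+\frac{1+x}L,\qquad\psi_\pm(t)=\sup\{x\ge0:J_\pm(x)\le t\},
$$
with $\sup\emptyset=0$. We have $J_\pm(x')\le J_\pm(x)-(x-x')/L$ for $0\le x'\le x$. Hence $\psi_\pm$ is nondecreasing and $L$-Lipschitz. By lower semicontinuity,
\begin{equation}\label{inverse}
\psi_\pm(t)\ge x\iff t\ge J_\pm(x)\quad(x>0),\qquad J(\pm\psi_\pm(t))\le t .
\end{equation}

Let $E_i^\pm$, $1\le i\le r$, be independent of each other and of $Y^0$, with density proportional to $e^{-\lambda t}$ on $[0,L]$. Set
$$
U_i^\pm=\psi_\pm(E_i^\pm),\qquad\bar U=\frac1r\sum_{i=1}^r(U_i^+-U_i^-),\qquad Y_n=Y^0+as\,\bar U .
$$
Each $\pm\ell U_i^\pm$ is an $m$-ramp, because $\ell L^2\le m$. So $Y_n$ is a sum of $r_0+2r=O(a^2)$ independent $m$-ramps. The variable $\lambda E_i^\pm$ is stochastically dominated by a standard exponential one. By \eqref{inverse} and $\lambda/L\ge\sqrt\lambda$,
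\begin{equation}\label{small}
P(U_i^\pm\ge x)\le e^{-\sqrt\lambda(1+x)}\quad(x>0),\qquad\E(U_i^\pm)^2\le\frac2\lambda e^{-\sqrt\lambda}.
\end{equation}
It follows that $\E\bar U\to0$ and $\V(as\bar U)\le4s^2e^{-\sqrt\lambda}\ll s^2$. In view of \eqref{carrier} and Lemma \ref{transfer}, it remains to prove the MDP for $\bar U$ with speed $r\lambda=a^2$ and rate function $J$.

For the upper bound, suppose that $\bar U\ge x>0$. Then
$$
J(x)\le J\Bigl(\frac1r\sum_iU_i^+\Bigr)\le\frac1r\sum_iJ(U_i^+)\le\frac1r\sum_iE_i^+ .
$$
The middle inequality holds because $J$ is convex or $r=1$. For $0<\varepsilon<1$ we have $\E e^{(1-\varepsilon)\lambda E_i^+}\le1/\varepsilon$, and so
$$
P(\bar U\ge x)\le\varepsilon^{-r}e^{-(1-\varepsilon)a^2J(x)}.
$$
Since $r\ll a^2$, this gives $\limsup a^{-2}\log P(\bar U\ge x)\le-J(x)$. The negative half-lines are treated in the same way. The bound for a closed set not containing $0$ follows by taking its nearest point on either side of $0$. For a closed set containing $0$ it is trivial.

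For the lower bound, let $0<\varepsilon<x$ and $J(x)<\infty$. Eventually $J_+(x)\le L$. The interval $[J_+(x-\varepsilon),J_+(x))$ has length at least $\varepsilon/L$, so \eqref{inverse} gives
$$
P(x-\varepsilon\le U_i^+<x)\ge\frac\varepsilon L\,\lambda e^{-\lambda J_+(x)}\ge e^{-\lambda(J(x)+o(1))}.
$$
By \eqref{small}, eventually $P(U_i^\pm=0)\ge1/2$. Requiring $x-\varepsilon\le U_i^+<x$ and $U_i^-=0$ for all $i$, we obtain
$$
P(|\bar U-x|\le\varepsilon)\ge2^{-r}e^{-a^2(J(x)+o(1))}=e^{-a^2(J(x)+o(1))}.
$$
The case $x<0$ is symmetric. For $x=0$, use $P(\bar U=0)\ge4^{-r}$. This proves parts (1) and (3).

{\it Part (4).} In the first two cases apply Lemma \ref{transfer} to $Y_n=Y^0$. If $w_n\ge cs/a$, then $r_0=O(a^2)$. By \eqref{carrier} there is a constant $C$ with $P(|Z_n|>C)\le e^{-a^3}$ for large $n$. This contradicts the lower bound of an MDP with rate function $x^2/2$. If $w_n\ge cs$, then $r_0=O(1)$. So $P(|N_n-\E N_n|>C\sigma_n)\to0$ for some constant $C$, and the CLT fails.

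In the third case, fix $c'>0$ with $m\ge2c'as$ for large $n$. Let $U$ be independent of $Y^0$, with density proportional to $e^{-a^2u}$ on $[0,1]$. Then $c'asU^2$ is an $m$-ramp with second moment $O(s^2a^{-6})$. Apply Lemma \ref{transfer} to $Y_n=Y^0+c'asU^2$. At speed $a^2$ the variable $U$ has the rate function $u$ on $[0,1]$. Hence $Z_n$ has the rate function $\sqrt{x/c'}$ on $[0,c']$ and $\infty$ elsewhere, which is not convex.
\end{proof}

\section{The Gaussian ensembles and the semicircle law}

The Gaussian $\beta$-ensemble has joint density proportional to
$$
\prod_{1\le i<j\le n}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^ne^{-\lambda_i^2/2}.
$$
For every $\beta>0$ this is the eigenvalue law of a real symmetric tridiagonal matrix with independent entries \cite{DuE}. Theorem \ref{positive} with $w_n=1$ therefore gives the following statement.

\begin{corollary}
For Gaussian $\beta$-ensembles with arbitrary parameters $\beta_n>0$, and for arbitrary intervals $I_n$, the sequence $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $x^2/2$ whenever $1\ll a_n\ll\sigma_n$.
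\end{corollary}

For $\beta=1,2,4$ this recovers the MDPs for $Z_n$ in \cite{DE}, without determinantal or superposition formulas. The next result shows that Gaussian entries and the semicircle law together do not suffice for such a conclusion. Here we give up the bound on the width.

\begin{theorem}
Let $\zeta$ be standard complex Gaussian, let $1\ll a_n\ll s_n$, and let $J$ be a unimodal rate function with $J(0)=0$. There are graphs $\Gamma_n$ on $d_n$ vertices and positive numbers $y_n\to0$ with the following properties.
\begin{enumerate}
\item The empirical eigenvalue measure of $\sqrt{2/d_n}\,M^{\Gamma_n}$ converges weakly in probability to the semicircle law on $[-2,2]$.
\item For $N_n=N_{[y_n,\infty)}(M^{\Gamma_n})$ one has $\sigma_n/s_n\to1$, and $(Z_n)_n$ satisfies the MDP with speed $a_n^2$ and rate function $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Step 3 of the proof of Proposition \ref{realise}, the number $y$ may be arbitrarily small, and $\Gamma$ has $O(1/y)$ vertices. Add a disjoint complete bipartite graph with $p=\lceil y^{-3/2}\rceil$ vertices on each side. Its eigenvalues are the singular values of a $p\times p$ complex Gaussian matrix $X$, taken with both signs. It adds $p-U$ to the count, where $U=N_{[0,y^2)}(X^*X)$.

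The eigenvalues of $X^*X$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-\lambda_i}$ on $[0,\infty)^p$. A translation shows that $P(U=0)=e^{-py^2}$. They form a determinantal process with a self-adjoint projection kernel, so $U$ is distributed as a sum of independent Bernoulli variables \cite[Theorem 7]{HKPV}. Therefore
$$
\V(U)\le\E U\le-\log P(U=0)=py^2\longrightarrow0\qquad(y\to0).
$$
Thus Proposition \ref{realise}(b) remains true, apart from the width, with $p$ as large as we wish. The new component then contains all but an arbitrarily small fraction of the vertices. The Marchenko--Pastur theorem for square matrices gives (1). The proof of Theorem \ref{main}(3), with any $w_n\gg a_ns_n$, gives (2).
\end{proof}

\section{Consequences for covariance matrices}

Both theorems pass to covariance matrices by linearisation. For a rectangular matrix $X$ and an interval $I\subset(0,\infty)$,
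\begin{equation}\label{linear}
N_I(X^*X)=N_{\sqrt I}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad\sqrt I=\{\sqrt t:t\in I\}.
\end{equation}

\begin{theorem}
{\bf(1)} Let $X_n$ have independent entries, with $(X_n)_{ij}=0$ for $|i-j|>w_n$, where $w_n\ge1$. Let $I_n\subset(0,\infty)$ be intervals. Then all three assertions of Theorem \ref{positive} hold for $N_n=N_{I_n}(X_n^*X_n)$.

{\bf(2)} If $\zeta$ is a standard real or complex Gaussian variable, each counting function $N_{[y_n,\infty)}(M^{\Gamma_n})$ in Theorem \ref{main} equals $N_{[y_n^2,\infty)}(X_n^*X_n)$. Here $X_n$ is a rectangular matrix of independent copies of $\zeta$ in which a deterministic set of entries has been set to zero.
\end{theorem}

\begin{proof}
For (1), pad $X_n$ with zeros to make it square. In \eqref{linear}, give row $i$ of $X_n$ the index $2i-1$ and column $j$ the index $2j$. The Hermitian matrix then has independent entries and bandwidth at most $2w_n+1$, so Theorem \ref{positive} applies.

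For (2), the graph $\Gamma_n$ is bipartite, so $M^{\Gamma_n}$ has the block form in \eqref{linear} after a permutation. The law of $\zeta$ is invariant under complex conjugation.
\end{proof}

The Laguerre $\beta$-ensembles are the eigenvalue laws of $X^*X$ for bidiagonal matrices $X$ with independent entries \cite{DuE}. Part (1) therefore gives the MDP in the range \eqref{regime} for all of them and for all intervals. This includes the Laguerre unitary and orthogonal ensembles of \cite[Section 5]{DE}. By part (2), deleting entries of a Gaussian data matrix can replace $x^2/2$ by any unimodal rate function vanishing at zero.

\end{document}
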